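\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\Agents}{\mathcal{A}}
\newcommand{\Objects}{\mathcal{O}}
\newcommand{\Shares}{\overrightarrow{\pi}}
\newcommand{\best}{\mathrm{best}}

\title{Sequenceability of Pareto-Optimal and Equilibrium Allocations\\
with Additive Preferences: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An allocation of indivisible goods is sequenceable if the agents can
  reach it by taking turns, each one picking a favourite among the
  remaining objects. Bouveret and Lema\^itre proved that, with additive
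  preferences and ties allowed, every Pareto-optimal allocation is
  sequenceable, and so is every competitive equilibrium from equal
  incomes. Both of their proofs go through the construction of a trading
  cycle. We prove the same statements without this construction. For
  Pareto-optimality, we observe that in a minimal non-sequenceable
  sub-allocation, all the owners can be given a favourite object at the
  same time. For competitive equilibria, we observe that the owner of a
  most expensive remaining object can always be the next to pick.
\end{abstract}

\section{Introduction}

This paper deals with the division of a finite set of indivisible objects
among agents who have additive preferences. One of the oldest ways to
carry out such a division is a \emph{sequence of sincere choices}, or
\emph{picking sequence}: the agents are called in a prescribed order,
possibly several times each, and the agent who is called takes an object
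she likes best among those still available. The allocations that can be
reached in this way are called \emph{sequenceable}.

The connection between this protocol and efficiency has been established
in stages. Abdulkadiro\u{g}lu and S\"onmez \cite{AS98} showed that, with
strict preferences and one object per agent, the Pareto-optimal
assignments are the outcomes of serial dictatorships. Brams and King
\cite{BK05} extended this to several objects per agent, for an ordinal
notion of efficiency. Aziz \emph{et al.}\ \cite{AKWX15} noted that the
argument of Brams and King applies to additive utilities. Bouveret and
Lema\^itre \cite{BL16} treated additive preferences with arbitrary ties,
and proved the two results that concern us here:
\begin{itemize}
\item every Pareto-optimal allocation is sequenceable
  \cite[Proposition~7]{BL16};
\item every competitive equilibrium from equal incomes (CEEI) is
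  sequenceable \cite[Proposition~9]{BL16}.
\end{itemize}
The second does not follow from the first, since with ties a CEEI
allocation can be dominated \cite[Section~5]{BL16}.

The proof of the first result in \cite{BL16}, which is kept in the extended
version by Beynier \emph{et al.}\ \cite{BBLMR18}, relies on the
trading cycles of Gale, Shapley and Scarf \cite{SS74}. One shows that a
non-sequenceable allocation contains a sub-allocation in which nobody can
pick. One then follows a path alternating agents and objects, cuts a cycle
out of it at the first repetition, and trades along that cycle. The proof
of the second result repeats this construction and adds up budget
inequalities around the cycle. The shortest alternative we know for the
first result uses the standard link between efficiency and acyclicity (see
Abraham \emph{et al.}\ \cite{ACMM04} and Aziz \emph{et al.}\ \cite{AWX15}).
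One draws an arc from each object to those its owner strictly prefers,
checks that a cycle would give an improvement, and sorts the graph
topologically. The path is then still present, together with an induction,
in the usual proof that acyclic graphs can be sorted.

Our contribution is to remove these constructions. For Pareto-optimality,
one choice of a minimal set replaces both the induction and the search for
a cycle, and what remains is a count of objects. For CEEI, one exchange by
one agent is enough, and the proof tells us who should pick at each step.
Neither proof uses any outside result.

The ingredients have precedents. The notion of a frustrating sub-allocation
is from \cite{BL16}. Our use of minimality is a variant of the familiar
fact that a map sends a minimal non-empty invariant set onto itself. The
parallel between prices and priorities is well known when each agent holds
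one object \cite{PR07,OR20}. Segal-Halevi \cite{SH18} uses it in the
direction opposite to ours, building equilibria from picking sequences with
decreasing prices. We claim novelty only for the two proofs, which we have
not met in this form elsewhere.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:seq}
records two immediate facts about sequenceable allocations.
Pareto-optimality is treated in Section~\ref{sec:pareto} and CEEI in
Section~\ref{sec:ceei}.

\section{Model and Definitions}
\label{sec:model}

We work in the model of \cite{BL16}. An instance consists of a set of
agents $\Agents=\{1,\dots,N\}$, a set of objects $\Objects=\{1,\dots,M\}$,
and a non-negative weight $W(i,\ell)$ for each agent $i$ and object $\ell$.
Weights may be tied. The utility of agent $i$ for a share
$X\subseteq\Objects$ is $u_i(X)=\sum_{\ell\in X}W(i,\ell)$.

An \emph{allocation} $\Shares=\langle\pi_1,\dots,\pi_N\rangle$ is a
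partition of $\Objects$ into $N$ possibly empty shares, and agent $i$
\emph{owns} the objects of $\pi_i$. For $S\subseteq\Objects$, the
\emph{sub-allocation} $\Shares^{|S}$ has shares $\pi_i\cap S$. If $S$ is
non-empty, the \emph{top objects} of $i$ in $S$ are the elements of
\[
  \best(S,i)=\operatorname*{argmax}_{\ell\in S}W(i,\ell).
\]

A sequence of $M$ agents \emph{generates} $\Shares$ if, when they take in
turn one top object among those that remain, some way of resolving the ties
leads to $\Shares$. In such a run every object is taken by its owner, so
the run is determined by the order in which the objects leave. This gives
the following form of the definition.

\begin{definition}
  A (sub-)allocation $\Shares^{|S}$ is \emph{sequenceable} if the objects
  of $S$ can be listed as $o_1,\dots,o_k$ so that each $o_r$ is a top object
  of its owner in $\{o_r,\dots,o_k\}$. The owners of $o_1,\dots,o_k$ then
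  form a generating sequence. The empty sub-allocation is sequenceable.
\end{definition}

\begin{definition}[\cite{BL16}]
  For non-empty $S$, the sub-allocation $\Shares^{|S}$ is
  \emph{frustrating} if $\best(S,i)\cap\pi_i=\emptyset$ for every agent
  $i$.
\end{definition}

\section{Sequenceable allocations}
\label{sec:seq}

In a frustrating sub-allocation, no object can be listed first. Hence:

\begin{observation}\label{obs:first}
  A frustrating sub-allocation is non-sequenceable.
\end{observation}

The converse holds for minimal sub-allocations.

\begin{observation}\label{obs:minimal}
  If $S$ is inclusion-minimal such that $\Shares^{|S}$ is non-sequenceable,
  then $\Shares^{|S}$ is frustrating.
\end{observation}

\begin{proof}
  The set $S$ is non-empty. If some $\ell\in S$ were a top object of its
  owner in $S$, we could list $\ell$ first and, by minimality, continue
  with a valid list of $S\setminus\{\ell\}$.
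\end{proof}

This is all we need. We note in passing that it also gives the
characterization in \cite[Proposition~1]{BL16}.

\begin{corollary}
  An allocation is sequenceable if and only if none of its non-empty
  sub-allocations is frustrating.
\end{corollary}

\begin{proof}
  Given a valid list of $\Objects$ and a non-empty set $S$, the earliest
  object of $S$ in the list is a top object of its owner in $S$. The
  converse is Observation~\ref{obs:minimal}.
\end{proof}

\section{Pareto-optimality}
\label{sec:pareto}

An allocation \emph{dominates} another if it gives every agent at least as
much utility, and some agent strictly more. An allocation that is not
dominated is \emph{Pareto-optimal}.

\begin{prop}[{\cite[Proposition~7]{BL16}}]\label{prop:pareto}
  With additive preferences, every Pareto-optimal allocation is
  sequenceable.
\end{prop}

The obvious way to improve a frustrating sub-allocation is to give each
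owner a top object. The following example shows what can prevent this, and
how the obstacle goes away.

\begin{example}
  In the matrix below, rows are agents, columns are objects, and the
  allocation is boxed.
  \[
    W=\begin{pmatrix}
      \boxed{1} & 4 & 2 & \boxed{3}\\
      3 & \boxed{1} & 4 & 2\\
      2 & 4 & \boxed{1} & 3
    \end{pmatrix}
  \]
  The allocation is frustrating. The agents ask for objects $2$, $3$ and
  $2$ respectively, so they cannot all be served. But the requested objects
  form a smaller set $\{2,3\}$, on which the sub-allocation is still
  frustrating. On this set there is no conflict left: agents $2$ and $3$
  exchange their objects, and both gain.
\end{example}

In the formal proof, we start from a set that cannot be made smaller.

\begin{proof}[Proof of Proposition~\ref{prop:pareto}]
  Let $\Shares$ be non-sequenceable, and let $S$ be inclusion-minimal such
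  that $\Shares^{|S}$ is non-sequenceable. Let $H$ be the set of agents who
  own an object of $S$, and choose $t_i\in\best(S,i)$ for each $i\in H$. By
  Observation~\ref{obs:minimal}, agent $i$ strictly prefers $t_i$ to every
  object she owns in $S$.

  The sub-allocation on $T=\{t_i : i\in H\}$ is then frustrating too, since
  each of its owners still finds her $t_i$ in $T$. By
  Observation~\ref{obs:first} and minimality, $T=S$. Therefore
  \[
    |S|=|T|\le |H|\le |S|,
  \]
  so the $t_i$ are distinct, they exhaust $S$, and each agent of $H$ owns
  exactly one object of $S$. Give each $i\in H$ the object $t_i$ in place
  of that one. This is an allocation in which the agents of $H$ strictly
  gain and the other shares are unchanged, so it dominates $\Shares$.
\end{proof}

The proof yields as much as the original one: a non-sequenceable allocation
can be improved by a trade in which each participant gives one object,
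receives one object, and strictly gains. This trade is in fact a trading
cycle,\footnote{The objects of any cycle of the trade carry a frustrating
  sub-allocation, so by minimality they make up the whole of $S$.} but we
neither have to find it nor to know that it is one.

As pointed out in \cite{AKWX15,BL16}, the converse of
Proposition~\ref{prop:pareto} fails. For instance, take two agents with
weights $(3,2,2)$ and $(5,1,1)$. The sequence $\langle1,2,2\rangle$
generates $\langle\{1\},\{2,3\}\rangle$, with utilities $(3,2)$. Swapping
the two shares gives utilities $(4,5)$.

\section{CEEI}
\label{sec:ceei}

We now turn to equilibria, for which even the minimal set is unnecessary.

\begin{definition}
  An allocation $\Shares$ is a \emph{CEEI allocation} for the prices
  $p\in[0,1]^M$ if, for every agent $i$, the share $\pi_i$ costs at most
  $1$ and maximizes $u_i$ among the shares that cost at most $1$. The cost
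  of a share $X$ is $\sum_{\ell\in X}p_\ell$.
\end{definition}

The first sentence of the next proposition is \cite[Proposition~9]{BL16}.

\begin{prop}\label{prop:ceei}
  With additive preferences, every CEEI allocation is sequenceable. It is
  generated by calling, at each step, the owner of a most expensive
  remaining object, who picks a top object belonging to her share.
\end{prop}

\begin{proof}
  It suffices to show that this pick is always possible. Let
  $S\neq\emptyset$ be the set of remaining objects, $\ell$ a most expensive
  object of $S$, $i$ its owner, and $t\in\best(S,i)$. If $i$ owned no top
  object in $S$, we would have $t\notin\pi_i$ and $W(i,t)>W(i,\ell)$. The
  share $(\pi_i\setminus\{\ell\})\cup\{t\}$ would then be strictly better
  for $i$ than $\pi_i$ and would cost no more, contradicting the
  equilibrium condition.
\end{proof}

The proof involves only one agent's budget, so it applies unchanged to
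competitive equilibria with unequal incomes. Note that the agent who is
called does not necessarily take the most expensive object. For this
reason, sorting the objects by price once and for all would not work.

\begin{example}
  Consider the following instance and prices:
  \[
    W=\begin{pmatrix}
      \boxed{2} & \boxed{3} & 1 & 1\\
      3 & 0 & \boxed{2} & \boxed{2}
    \end{pmatrix},
    \qquad p=(0.9,\ 0.1,\ 0.5,\ 0.5).
  \]
  The maximal affordable shares are $\{1,2\}$, $\{2,3\}$, $\{2,4\}$ and
  $\{3,4\}$, so the boxed allocation is a CEEI allocation. The rule of
  Proposition~\ref{prop:ceei} calls agent $1$, who picks object $2$. Object
  $1$ is still available, so she is called again, and we obtain the
  generating sequence $\langle1,1,2,2\rangle$. Listing the owners by
  decreasing price would give $\langle1,2,2,1\rangle$, under which agent
  $2$ takes object $1$.
\end{example}

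\section{Conclusion}

We have reproved that, for additive preferences with arbitrary ties,
Pareto-optimal allocations and CEEI allocations are sequenceable. Each
proof comes down to one extremal choice: a minimal non-sequenceable
sub-allocation in the first case, a most expensive object in the second.
Additivity is used only to ensure that an agent gains when one of her
objects is replaced by an object she strictly prefers and does not already
own. Both proofs therefore remain valid for any preferences over shares
that have this property with respect to a weak order on the objects.

\end{document}
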